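\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof of Decentralized Stochastic Gradient Tracking for Non-convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the non-convex convergence theorem of Zhang and You for decentralized stochastic gradient tracking (DSGT). We follow the conditional mean of the tracking variable, which obeys the deterministic tracking recursion up to one martingale difference. The theorem is then obtained by adding two one-step inequalities and telescoping. The proof covers the entire stepsize range of the original theorem, all non-increasing stepsizes, non-symmetric weight matrices, and variances that grow with the gradient. It also gives smaller constants, with one necessary exception: the printed bound omits the consensus error of the first iterate, and a two-node example shows that this term must be restored.
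\end{abstract}

\section{Introduction}

\subsection{Decentralized empirical risk minimization}
In decentralized empirical risk minimization, $n$ nodes fit a common model to data that are spread over a network. Node $i$ stores samples $d^{(i)}_1,\dots,d^{(i)}_{N_i}$, and the goal is to solve
\begin{equation}\label{obj}
\min_{x\in\R^m}\ f(x)=\sum_{i=1}^n f_i(x),\qquad f_i(x)=\sum_{u=1}^{N_i}l(x;d^{(i)}_u),
\end{equation}
where the loss $l$ is differentiable and may be non-convex. A node can sample only its own data and exchange messages only with its neighbors. In DSGT, each node therefore maintains a second variable, the tracker, which estimates the average of all local stochastic gradients (SGs) and serves as the search direction.

Zhang and You \cite[Theorem 3.1]{ZY} showed that, after $K$ iterations with stepsizes $\gamma_t$, a weighted average of the stationarity and consensus errors is
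\[
O\bigg(\frac{1}{\sum_{t=1}^K\gamma_t}\Big(1+\sigma_s^2\sum_{t=1}^K\gamma_t^2+\frac{\rho^2\sigma_s^2}{(1-\rho)^3}\sum_{t=1}^K\gamma_t^3\Big)\bigg),
\]
where $\sigma_s^2$ is the noise level and $\rho$ is the mixing rate of the network. In particular, the leading noise term does not involve $\rho$.

\subsection{Our contributions}
We prove this theorem, with explicit constants, from two short lemmas. The first describes one step of the network average, and the second describes one step of the disagreement between nodes. Their coupling terms are equal and opposite, so the sum telescopes. No outside result is needed beyond the quadratic upper bound for smooth functions.

Two observations keep the argument short. First, passing to the conditional mean of the tracker removes the need to estimate correlations between the noise, the tracker and the next gradient. Second, the stepsize restriction of \cite{ZY} can be rearranged into an inequality that absorbs both coupling terms at once.

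We also correct the initial-value constant of \cite{ZY}. The printed bound is recovered verbatim when the nodes start from a common point or $\rho\ge1/16$. Otherwise it can be false (Example~\ref{ex}), and we prove it with the omitted term restored.

\subsection{Related work}
Gradient tracking was developed for exact gradients in \cite{Xu,DS,NOS,QL}, and Pu and Nedi\'c \cite{PN} analyzed its stochastic form for strongly convex problems. For non-convex problems, Xin, Khan and Kar \cite{XKK} treat a close variant of DSGT. Their general non-convex theorem assumes a constant stepsize, bounded variance and a common initial point. Koloskova, Lin and Stich \cite{KLS} and Alghunaim and Yuan \cite{AY} obtain a finer dependence on the spectrum of a symmetric weight matrix. Song, Huang and Pu \cite{SHP} allow random time-varying networks and a broader noise model, with a constant stepsize and local objectives that are bounded below.

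Several of our ingredients come from this literature. The descent estimate that retains the squared average gradient is standard \cite{Lian,XKK}, as is splitting a step into its average and disagreement parts. Potentials that combine the objective gap with consensus and tracking errors appear in \cite{LLKS,SHP}, and our weights have the same orders as those in \cite{SHP}.

The closest precedent for our change of variable is to subtract the current SG from the tracker and recenter at a reference point. That point is the network average in \cite{AY,LLKS}, and a minimizer in the convex analyses of Alghunaim \cite{A26} and Alghunaim, Cai and Sayed \cite{ACS}. We recenter at the local iterates themselves. Section~\ref{sec:compare} explains what this saves.

\medskip\noindent
{\bf Notations}\quad We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\one$ for the all-ones vector. The matrices $J=\frac1n\one\one^\T$ and $P=I-J$ are complementary orthogonal projections. If $X\in\R^{n\times m}$ has rows $x_i^\T$ with average $\bar x^\T$, then $PX=X-\one\bar x^\T$ and $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]^\T$.

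\section{The DSGT algorithm}
Let the rows of $X_k,Y_k\in\R^{n\times m}$ be the iterates $x_{i,k}$ and the trackers $y_{i,k}$. At iteration $k$, each node independently draws a uniform mini-batch of $\eta N_i$ local samples, where $\eta\in(0,1]$, and sums their gradients at $x_{i,k}$. These sums are the rows of $\partial_k$. Given a weight matrix $W$, deterministic stepsizes $\gamma_k$ and a deterministic $X_0$, DSGT sets $X_1=WX_0$, $Y_1=\partial_1$ and
\begin{equation}\label{alg}
X_{k+1}=W(X_k-\gamma_kY_k),\qquad Y_{k+1}=WY_k+\partial_{k+1}-\partial_k .
\end{equation}

Let $\mathcal F_k$ be generated by $\partial_1,\dots,\partial_k$, with $\mathcal F_0$ trivial, and write $\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$. By \eqref{alg}, both $X_k$ and $Y_k-\partial_k$ are $\mathcal F_{k-1}$-measurable. We denote the exact gradients and the sampling noise by
\[
\nabla_k=\nabla F(X_k),\qquad \eps_k=\partial_k-\eta\nabla_k .
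\]

\section{Theoretical result}
The analysis uses only \eqref{alg} and the following conditions.

\begin{assum}\label{assum}
\leavevmode
\begin{enumerate}
\item[(a)] Each $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $f^\star=\inf f>-\infty$.
\item[(b)] $W\one=W^\T\one=\one$ and $\rho=\|W-J\|<1$.
\item[(c)] Given $\mathcal F_{k-1}$, the rows of $\eps_k$ are independent with mean zero. For some constants $\sigma_s,\lambda\ge0$ and all $k$,
\[
\E_k\|\eps_k\|_\F^2\le\sigma_s^2+\lambda^2\eta^2\sum_{i=1}^n\|\nabla f(x_{i,k})\|^2 .
\]
\end{enumerate}
\end{assum}

This contains the setting of \cite{ZY}. Independence and unbiasedness come from the sampling scheme. Summing the node-wise variance bounds $\sigma_i^2+\lambda^2\|\eta\nabla f(x_{i,k})\|^2$ assumed there gives (c) with $\sigma_s^2=\sum_i\sigma_i^2$. Any uniform bound on the total variance is also an admissible value of $\sigma_s^2$.

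We use the error measure of \cite{ZY},
\[
R(K)=\frac{\sum_{t=1}^K\gamma_t\,\E\big[\|\nabla f(\bar x_t)\|^2+nL^2\|PX_t\|_\F^2\big]}{\sum_{t=1}^K\gamma_t}.
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{assum} hold, and let $\{\gamma_k\}$ be non-increasing with
\begin{equation}\label{step}
0<\gamma_k\le\bar\gamma=\frac{(1-\rho)^2}{\eta L(1+\rho)^2\max\{1,24n^2\lambda^2\}} .
\end{equation}
Then, for every $K\ge1$,
\begin{equation}\label{bound}
R(K)\le\frac1{\sum_{t=1}^K\gamma_t}\bigg(\frac{3L\sigma_s^2}{\eta}\sum_{t=1}^K\gamma_t^2+\frac{22\rho^2nL^2\sigma_s^2}{(1-\rho)^3}\sum_{t=1}^K\gamma_t^3+6nL\gamma_1C_0+\frac{3D^2}{\eta L}\bigg),
\end{equation}
where $D=\sqrt{nL(f(\bar x_1)-f^\star)}$ and
$C_0=\frac{L}{1-\rho}\|PX_1\|_\F^2+\frac{L\rho^2\gamma_1^2}{(1-\rho)^3}\E\|PY_1\|_\F^2$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. To compare with \cite[Theorem 3.1]{ZY}, put $\tilde L=L\sqrt{1+n^2\lambda^2}$. That theorem assumes \eqref{step} with $\sqrt{1+n^2\lambda^2}$ in place of $1$ inside the maximum, so its stepsizes all satisfy \eqref{step}. It states that
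\begin{equation}\label{zy}
R(K)\le\frac1{\sum_{t=1}^K\gamma_t}\bigg(\frac{9L\sigma_s^2}{\eta}\sum_{t=1}^K\gamma_t^2+\frac{96\rho^2(1+\sqrt\rho)^2nL\tilde L\sigma_s^2}{(1-\rho)^3}\sum_{t=1}^K\gamma_t^3+12nL\gamma_1C+\frac{12D^2}{\eta L}\bigg)
\end{equation}
with
\[
C=\frac{2\sqrt\rho\,\tilde L}{1-\sqrt\rho}\|PX_1\|_\F^2+\frac{2\tilde L\rho^2(1+\rho)\gamma_1^2}{(1-\sqrt\rho)^3}\E\|PY_1\|_\F^2 .
\]

\begin{corollary}[The bound of Zhang and You]\label{cor:zy}
Under the conditions of Theorem~\ref{thm}, inequality \eqref{zy} holds with $C+\tilde L\|PX_1\|_\F^2$ in place of $C$. If $PX_1=0$ or $\rho\ge1/16$, it holds with $C$ itself.
\end{corollary}
\begin{proof}
Comparing \eqref{bound} and \eqref{zy} term by term, we may use any constant that is at least $C_0/2$ in place of $C$. Since $\frac1{1-\rho}\le1+\frac{\sqrt\rho}{1-\sqrt\rho}$, we have $C_0\le C+\tilde L\|PX_1\|_\F^2$. If $\rho\ge1/16$, then $\frac1{1-\rho}\le\frac{4\sqrt\rho}{1-\sqrt\rho}$, so $C_0\le2C$.
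\end{proof}

The rates for the usual stepsize rules follow by substitution in \eqref{bound}.

\begin{corollary}[Constant and diminishing stepsizes]
Let Assumption~\ref{assum} hold. If $D,\sigma_s>0$ and $\gamma_k=\min\{\bar\gamma,D/(L\sigma_s\sqrt K)\}$ for all $k$, then
\[
R(K)\le\frac{6D\sigma_s}{\eta\sqrt K}+\frac1K\Big(\frac{22\rho^2nD^2}{(1-\rho)^3}+6nLC_0+\frac{3D^2}{\eta L\bar\gamma}\Big).
\]
If $\gamma_k=\gamma_1/k^p$ with $0<\gamma_1\le\bar\gamma$, then $R(K)=O(K^{p-1})$ for $p\in(1/2,1)$ and $R(K)=O(\ln K/\sqrt K)$ for $p=1/2$.
\end{corollary}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
We may assume that $\eta=L=1$. Indeed, divide each $f_i$ by $L$, divide $\partial_k$, $Y_k$ and $\sigma_s$ by $\eta L$, and multiply $\gamma_k$ by $\eta L$. This preserves \eqref{alg}, $X_k$ and $\lambda$, and divides both sides of \eqref{bound} by $L^2$. All iterates have finite second moments, by induction from Assumption~\ref{assum}.

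The main idea is to remove the latest noise from the tracking error $PY_k$. Define
\[
Z_k=P(Y_k-\eps_k)=P(Y_k-\partial_k+\nabla_k).
\]
This matrix is $\mathcal F_{k-1}$-measurable, so $Z_k=\E_k[PY_k]$. We abbreviate
\begin{gather*}
e_k=\|PX_k\|_\F^2,\qquad z_k=\|Z_k\|_\F^2,\qquad r_k=\tfrac1n\|\nabla f(\bar x_k)\|^2+e_k,\\
\nu_k=\E_k\|\eps_k\|_\F^2,\qquad s_k=n\,\E_k\|\bar x_{k+1}-\bar x_k\|^2 .
\end{gather*}
The numerator of $R(K)$ is then $n\sum_{k=1}^K\gamma_k\E r_k$.

\subsection{Preliminary lemmas}
The first lemma is the usual descent estimate for the network average.

\begin{lemma}\label{lem:avg}
For every $k\ge1$,
\[
2\,\E_kf(\bar x_{k+1})\le2f(\bar x_k)-\gamma_kr_k+\big[2\gamma_ke_k-(1-\gamma_k)s_k\big]+\frac{2\gamma_k^2}{n}\nu_k .
\]
\end{lemma}
\begin{proof}
Since $JW=J$ and $Y_1=\partial_1$, \eqref{alg} gives $JY_k=J\partial_k$ and $\bar x_{k+1}=\bar x_k-\gamma_k\bar y_k$. Put $g_k=\frac1n\sum_i\nabla f_i(x_{i,k})$. The rows of $\eps_k$ are conditionally independent and centered, so
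\[
\E_k\bar y_k=g_k,\qquad s_k=\gamma_k^2\big(n\|g_k\|^2+\nu_k/n\big).
\]
By the Lipschitz condition and Cauchy--Schwarz, $\|\nabla f(\bar x_k)-ng_k\|^2\le ne_k$. Expanding the square and dividing by $n$ gives $2\langle\nabla f(\bar x_k),g_k\rangle\ge r_k-2e_k+n\|g_k\|^2$. As $\nabla f$ is $n$-Lipschitz,
\begin{align*}
2\,\E_kf(\bar x_{k+1})&\le2f(\bar x_k)-2\gamma_k\langle\nabla f(\bar x_k),g_k\rangle+s_k\\
&\le2f(\bar x_k)-\gamma_kr_k+2\gamma_ke_k-\gamma_kn\|g_k\|^2+s_k .
\end{align*}
Finally, $\gamma_k(2-\gamma_k)\le1$ implies $(2-\gamma_k)s_k\le\gamma_kn\|g_k\|^2+2\gamma_k^2\nu_k/n$, which gives the claim.
\end{proof}

The second lemma produces the same bracket with the opposite sign.

\begin{lemma}\label{lem:net}
Let $a=\frac4{1-\rho}$, $b=\frac{4\rho^2}{(1-\rho)^3}$ and $V_k=(a-1)\gamma_ke_k+b\gamma_k^3z_k$. Under the conditions of Theorem~\ref{thm}, for every $k\ge1$,
\[
\E_kV_{k+1}\le V_k-\big[2\gamma_ke_k-(1-\gamma_k)s_k\big]+4b\gamma_k^3\nu_k .
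\]
\end{lemma}
\begin{proof}
Let $A=W-J$, so that $PW=A=AP$ and $\|A\|=\rho$. Substituting $PY_k=Z_k+P\eps_k$ in \eqref{alg} gives
\begin{equation}\label{rec}
\begin{aligned}
PX_{k+1}&=APX_k-\gamma_kA(Z_k+\eps_k),\\
Z_{k+1}&=\big(AZ_k+(A-P)\eps_k\big)+P(\nabla_{k+1}-\nabla_k).
\end{aligned}
\end{equation}
Apply $\|U+U'\|_\F^2\le\|U\|_\F^2/\tau+\|U'\|_\F^2/(1-\tau)$, with $\tau=\rho$ in the first line and $\tau=(1+\rho)/2$ in the second. (If $\rho=0$, the first line is zero.) Cross terms between $Z_k$ and $\eps_k$ vanish under $\E_k$, and $\|A-P\|\le1+\rho$. Hence
\begin{align}
\E_ke_{k+1}&\le\rho e_k+\frac{\rho^2\gamma_k^2}{1-\rho}(z_k+\nu_k),\label{e}\\
\E_kz_{k+1}&\le\rho z_k+2(1+\rho)\nu_k+\frac{2}{1-\rho}\big(s_k+2e_k+2\E_ke_{k+1}\big).\label{z}
\end{align}
In \eqref{z} we also used $2\rho^2/(1+\rho)\le\rho$ and
\[
\|\nabla_{k+1}-\nabla_k\|_\F^2\le\|X_{k+1}-X_k\|_\F^2=n\|\bar x_{k+1}-\bar x_k\|^2+\|PX_{k+1}-PX_k\|_\F^2 .
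\]

Since $(1+\rho)^2=(1-\rho)^2+4\rho$, the condition $\gamma_k\le(1-\rho)^2/(1+\rho)^2$ is equivalent to
\begin{equation}\label{theta}
\theta_k:=\frac{4\rho\gamma_k}{(1-\rho)^2}\le1-\gamma_k .
\end{equation}
Thus $2b\gamma_k^3/(1-\rho)=\gamma_k\theta_k^2/2$ is at most $\gamma_k/2$ and at most $1-\gamma_k$. Multiplying \eqref{e} by $a\gamma_k$ and \eqref{z} by $b\gamma_k^3$ therefore gives
\begin{align*}
a\gamma_k\E_ke_{k+1}&\le(a-4)\gamma_ke_k+(1-\rho)b\gamma_k^3(z_k+\nu_k),\\
b\gamma_k^3\E_kz_{k+1}&\le\rho b\gamma_k^3z_k+2(1+\rho)b\gamma_k^3\nu_k+(1-\gamma_k)s_k+\gamma_ke_k+\gamma_k\E_ke_{k+1}.
\end{align*}
Add these inequalities and move $\gamma_k\E_ke_{k+1}$ to the left. The claim follows from $\gamma_{k+1}\le\gamma_k$ and $3+\rho\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
Let $\Phi_k=2(f(\bar x_k)-f^\star)+V_k\ge0$ and $w_k=2\gamma_k^2/n+4b\gamma_k^3$. The sum of the two lemmas is
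\begin{equation}\label{onestep}
\E_k\Phi_{k+1}\le\Phi_k-\gamma_kr_k+w_k\nu_k .
\end{equation}
Since $\nabla f$ is $n$-Lipschitz, Assumption~\ref{assum}(c) gives
\[
\nu_k\le\sigma_s^2+\lambda^2\big(2n\|\nabla f(\bar x_k)\|^2+2n^2e_k\big)=\sigma_s^2+2n^2\lambda^2r_k .
\]
Put $q=(1-\rho)^2/(1+\rho)^2\le1$. By \eqref{step}, $\gamma_k\le q$ and $2n^2\lambda^2\gamma_k\le q/12$. Moreover $4bq^2=(1-\rho)\big(4\rho/(1+\rho)^2\big)^2\le1$. Therefore
\[
2n^2\lambda^2w_k\le\frac{q\gamma_k}{12}(2+4bq)\le\frac{\gamma_k}4 ,
\]
and \eqref{onestep} implies $\E_k\Phi_{k+1}\le\Phi_k-\frac34\gamma_kr_k+\sigma_s^2w_k$. Taking expectations and summing,
\[
n\sum_{k=1}^K\gamma_k\E r_k\le\frac{4n}3\Phi_1+\frac83\sigma_s^2\sum_{k=1}^K\gamma_k^2+\frac{64\rho^2n\sigma_s^2}{3(1-\rho)^3}\sum_{k=1}^K\gamma_k^3 .
\]
Jensen's inequality gives $z_1\le\E\|PY_1\|_\F^2$, so $n\Phi_1\le2D^2+4n\gamma_1C_0$. Rounding the constants up proves \eqref{bound}. \qed

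\section{Discussion}
We first show that the correction in Corollary~\ref{cor:zy} is needed, and then compare the proof with earlier ones.

\subsection{The initial consensus error}
The first summand of $R(K)$ contains $\|PX_1\|_\F^2$ with a coefficient that is independent of $\rho$, whereas its coefficient in $C$ tends to zero with $\rho$. This leads to a counterexample.

\begin{example}\label{ex}
Let $n=2$, $m=1$ and $\eta=1/2$, and give each node two samples with loss $x^2/4$. Then $f_i(x)=x^2/2$, $L=\tilde L=1$ and $\sigma_s=\lambda=0$. Take $\rho=10^{-4}$, $W=J+\rho P$, $X_0=\rho^{-1}(1,-1)^\T$ and the admissible stepsize $\gamma_k=1$. We get $X_1=(1,-1)^\T$, $Y_1=X_1/2$, $D=0$ and
\[
C=\frac4{99}+\frac{\rho^2(1+\rho)}{0.99^3}<\frac1{24}.
\]
So \eqref{zy} asserts $R(K)<1/K$, while the first summand alone gives $R(K)\ge4/K$.
\end{example}

The cause is an index shift in \cite{ZY}: the bound on $\sum_t\gamma_t\E\|PX_t\|_\F^2$ leaves out the term $t=1$. Restoring that term adds $\tilde L\|PX_1\|_\F^2$ to $C$, which is exactly the form proved in Corollary~\ref{cor:zy}. The orders of convergence are unaffected.

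\subsection{Comparison with existing proofs}\label{sec:compare}
Earlier analyses handle the tracker in three main ways.

\begin{enumerate}
\item[(a)] \emph{Expanding the tracking error} \cite{PN,ZY,XKK}. Both $Y_k$ and $\nabla_{k+1}$ depend on $\eps_k$, so the expansion of $\E\|PY_{k+1}\|_\F^2$ contains correlations that need separate estimates. In \eqref{rec}, $Z_k$ is fixed before $\eps_k$ is drawn, and $\nabla_{k+1}$ is split off before any expectation is taken. None of these estimates is needed.

The proof in \cite{ZY} then diagonalizes a stepsize-dependent $2\times2$ matrix, sums a convolution, proves a second descent inequality, and solves a linear program. It also relies on three polynomial inequalities in $\rho$ whose verification is omitted. Here the weighted sum in Lemma~\ref{lem:net} and the rearrangement \eqref{theta} replace those steps.

\item[(b)] \emph{Unrolling over several iterations} \cite{KLS,SHP}. This yields finer spectral bounds or allows weaker connectivity, neither of which we attempt. It requires control of matrix products and of the errors accumulated inside each window. Our estimates involve only the indices $k$ and $k+1$, which is also why varying stepsizes cost nothing beyond the inequality $\gamma_{k+1}\le\gamma_k$.

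\item[(c)] \emph{Recentering at a reference point} \cite{AY,LLKS,A26,ACS}. With a reference point $x^\circ$, both error recursions acquire the additional input $\nabla F(X_k)-\nabla F(\one(x^\circ)^\T)$. When $x^\circ$ is a minimizer, this input is controlled through convexity. When $x^\circ=\bar x_k$, one must bound both this input and the motion of the reference point, and \cite{AY} also uses a similarity transformation built from a symmetric $W$. Recentering at $X_k$ makes the additional input zero. The system \eqref{rec} is simply deterministic gradient tracking with a martingale difference added to each line.
\end{enumerate}

The factor $\rho^2/(1-\rho)^3$ is not an artifact of the short argument. A two-node example in \cite[Theorem 2]{ACS} has steady-state consensus error of order $\gamma^2\sigma_s^2/(1-\rho)^3$ for $\rho\ge1/2$ and a small constant stepsize $\gamma$.

\section{Conclusion}
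The non-convex convergence theorem for DSGT reduces to the one-step inequality \eqref{onestep}, whose potential contains the conditional mean of the tracking error. The argument keeps the hypotheses and the full stepsize range of Zhang and You, restores a missing initial term, and lowers the remaining constants. It would be interesting to know whether the same variable also shortens the analysis of networks that mix only over several iterations.

\end{document}
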